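\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathcal{B}_2^d}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Online Multicolor Discrepancy against an Oblivious Adversary:\\
A Short Proof via Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \emph{online multicolor discrepancy}, vectors $v_1,\dots,v_T\in\R^d$ of Euclidean norm at most one are revealed in sequence. Each must receive one of $n$ colors on arrival, and the sums of the color classes should stay close to one another in $\ell_\infty$. Halpern, Psomas, Verma, and Xie proved that, against an oblivious adversary, a randomized algorithm can keep the discrepancy at $O(\sqrt{\log T})$ with high probability.

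We give a short, self-contained proof of this theorem. For all $n$ and $d$ and all $\delta\in(0,1/2]$, we obtain the bound $16\sqrt{\ln(T/\delta)}$ with probability at least $1-\delta$. The core of the proof is an elementary inequality for convex functions of one variable. Together with the minimax theorem for finite games, it shows that a weighted sum of the arriving vectors can be kept below a fixed Gaussian in the convex order. As in the original work, we prove that the algorithm exists and make no claim about its efficiency.
\end{abstract}

\section{Introduction}

Suppose that $T$ indivisible items must be handed out to $n$ agents as they arrive, and that no agent should come to value another agent's bundle much more than her own. With additive preferences, an item is a vector of values, so it is enough to keep the $n$ bundle sums close in every coordinate. For arbitrary vectors in the Euclidean unit ball, this task is known as \emph{online multicolor discrepancy}. Its two-color case is \emph{online vector balancing}, which goes back to \citet{spencer1977}.

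What can be achieved depends on who picks the input. An adversary who sees the algorithm's past decisions can force discrepancy $\Omega(\sqrt T)$ already with two colors. An \emph{oblivious} adversary, who commits to the whole sequence beforehand, is far weaker. In that model, \citet{alweiss2021} obtained a bound logarithmic in $T$ for any number of colors. \citet{kulkarni2024} then showed that the right order for two colors is $\sqrt{\log T}$. \citet{halpern2025} extended the $O(\sqrt{\log T})$ upper bound to $n$ colors, and deduced an $O_n(\sqrt{\log T})$ bound on envy.

The proof of \citet{halpern2025} has several layers. It starts from a version for trees, due to \citet{kulkarni2024}, of the theorem of \citet{banaszczyk1998}. Bit-by-bit rounding extends this result from signs to sets of vectors. A convex body in a much higher dimension converts it into a subgaussian distribution, and an $\varepsilon$-net of all possible inputs converts the distribution into an online algorithm. The outcome is a way to split a stream of vectors into two parts in a prescribed ratio, which is finally applied recursively.

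For two colors, \citet{adenali2026} has since found a much shorter proof, which also yields a linear-time algorithm. It runs three copies of a random walk that preserves the Gaussian measure, and constructs a coupling under which their steps always add up to $\pm1$. This can be inserted directly into the recursion when $n$ is a power of two. Other values of $n$ lead to unequal splits, and so require a further reduction, such as the rounding above. Our aim is a proof that needs neither the coupling nor the rounding.

\subsection{Our results}

In Theorem~\ref{thm:main} we reprove the multicolor upper bound of \citet{halpern2025}. Against an oblivious adversary, and for every $\delta\in(0,1/2]$, the discrepancy stays at most $16\sqrt{\ln(T/\delta)}$ through all $T$ steps with probability at least $1-\delta$. The bound has no hidden dependence on $n$ or $d$, and one algorithm serves all $\delta$. Corollary~\ref{cor:envy} records the consequence for envy. We do not revisit the other results of \citet{halpern2025}, namely their theorems on sets of vectors, their lower bounds, and their treatment of i.i.d.\ inputs.

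Apart from textbook facts about convexity and probability, the proof uses only von Neumann's minimax theorem. Table~\ref{tab:compare} lists what it replaces. Unlike the algorithm of \citet{adenali2026}, ours is not efficient as described, since it stores a distribution whose support may be exponentially large.

\begin{table}[t]
\centering
\small
\caption{Three ways to split a stream in two. The recursion over colors is common to all of them.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}lp{7cm}l@{}}
\toprule
 & \textbf{Equal split} & \textbf{Unequal split}\\
\midrule
\citet{halpern2025} & Banaszczyk's theorem on trees, a convex body encoding subgaussianity, a net of inputs & bit-by-bit rounding\\[2pt]
Via \citet{adenali2026} & a Gaussian-preserving walk, an exact coupling of three copies & a further reduction\\[2pt]
This paper & Lemmas~\ref{lem:majorant} and~\ref{lem:weighted} & no extra step\\
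\bottomrule
\end{tabular}
\end{table}

\subsection{Technical overview: convex functions in place of convex bodies}

To split a stream in the ratio $\alpha:(1-\alpha)$, where $\alpha\in[1/3,2/3]$, we give each vector a weight in $\{1-\alpha,-\alpha\}$ and try to keep the weighted sum $Y$ small. Our invariant is that $\E f(Y)\le\E f(G)$ for all nonnegative convex $f$, where $G$ is a fixed Gaussian vector.

When a vector $v$ arrives, the minimax theorem allows us to treat one function $f$ at a time. For a single $f$ the best rule is the greedy one, and its cost at the point $x$ is
\[
\min\{f(x+(1-\alpha)v),\,f(x-\alpha v)\}.
\]
This cost need not be convex in $x$, so the invariant does not apply to it. We therefore bound it from above by a convex function $g$ with $\E g(G)\le \E f(G)$.

The definition of $g$ is borrowed from \citet{banaszczyk1998}. His transform of a convex body deletes the short chords parallel to $v$ and lengthens the others, and $g$ results from doing this to every sublevel set of $f$. The difficult part of Banaszczyk's proof is to show that a large body loses no Gaussian measure. This cannot be checked line by line, because a line with a short chord loses all of its mass.

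Our observation is that for a convex \emph{function} the comparison does hold line by line. On each line parallel to $v$ there is a number $h\ge0$ such that $g$ exceeds $f$ by at most $h$, and does so only on a short interval around the minimum. Convexity then forces $f$ to have slope at least $h$, in absolute value, on the rest of the line. Away from the minimum, a downhill step therefore saves at least $h/3$. A Gaussian of variance $4$ is spread widely enough for the savings to cover the loss. Nothing in this argument needs the two step lengths to be equal.

\subsection{Related work}

\paragraph{Convex order and duality.}
\citet{alweiss2021} already analyze their self-balancing walk by comparing it with a Gaussian in the convex order, though the variance there is logarithmic. \citet{dadush2019} use the minimax theorem to pass from Banaszczyk's theorem to subgaussian distributions over signs. In the offline setting, \citet{ercan2026} constructs random signings whose sum is dominated by a Gaussian of constant variance. That work also goes from one convex function to all of them by separation and compactness. We apply such a duality argument to a single time step, which makes the resulting algorithm online.

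\paragraph{Gaussian-preserving walks.}
\citet{liu2022} introduced online walks that leave a Gaussian exactly invariant, and noted that such a walk cannot use only the steps $\pm v$. The coupling of \citet{adenali2026} is a way around this obstruction. We do not encounter it, since our invariant is an inequality.

\paragraph{From two colors to many.}
Recursive weighted splitting was developed offline by \citet{doerr2003}. It was used online by \citet{alweiss2021}, \citet{bansal2021}, and \citet{halpern2025}, and we use the same recursion. We analyze it by multiplying conditional moment generating functions, as \citet{russo2026} do for an online ordering problem.

\section{Preliminaries}

We write $\Ball$ for the Euclidean unit ball of $\R^d$, and $v_{t,\ell}$ for coordinate $\ell$ of a vector $v_t$.

\paragraph{Online multicolor discrepancy.}
At step $t\in[T]$ the algorithm sees $v_t\in\Ball$ and gives it a permanent color in $[n]$. Let $L_i^t$ be the sum of those vectors among $v_1,\dots,v_t$ that have color $i$. The \emph{discrepancy} at time $t$ is $\max_{i,j\in[n]}\lVert L_i^t-L_j^t\rVert_\infty$.

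\paragraph{Online envy minimization.}
Here the colors are agents, and $v_t\in[0,1]^n$ lists their values for item $t$. The \emph{envy} of agent $i$ toward agent $j$ at time $t$ is coordinate $i$ of $L_j^t-L_i^t$.

\paragraph{Adversary model.}
The adversary is oblivious throughout. That is, the input is an arbitrary fixed sequence, and all probabilities refer to the algorithm's own randomness. The algorithm knows $n$, $d$, and $T$, and its computation is unrestricted.

\paragraph{Gaussian domination.}
Let $G\sim\mathcal N(0,4I_d)$. Let $\calF$ be the set of convex functions $f:\R^d\to[0,\infty)$ with $\E f(G)<\infty$. This set is closed under convex combinations.

\begin{definition}
A random vector $Y\in\R^d$ with finite support is \emph{dominated} if $\E f(Y)\le\E f(G)$ for every $f\in\calF$.
\end{definition}

The zero vector is dominated, by Jensen's inequality. Taking $f(x)=e^{\langle\theta,x\rangle}$ shows that every dominated $Y$ satisfies
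\begin{equation}\label{eq:mgf}
\E\, e^{\langle\theta,Y\rangle}\le e^{2\norm{\theta}_2^2}\qquad\text{for all }\theta\in\R^d.
\end{equation}

\paragraph{Minimax.}
We use the minimax theorem in the following form.

\begin{proposition}[\citealp{vonneumann1928}]\label{prop:minimax}
Let $M$ be a finite real matrix. If every convex combination of the columns of $M$ has a nonpositive entry, then some convex combination of the rows of $M$ has only nonpositive entries.
\end{proposition}

\section{The upper bound against an oblivious adversary}

Section~\ref{sec:two} shows how to split a stream into two parts, and contains the new argument. Section~\ref{sec:many} carries out the standard passage to $n$ colors. Section~\ref{sec:envy} applies the result to envy.

\subsection{Balancing weighted vectors}\label{sec:two}

We first bound the cost of a greedy step by a convex function.

\begin{lemma}\label{lem:majorant}
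Let $\alpha\in[1/3,2/3]$, $\beta=1-\alpha$, and $v\in\Ball$. For every $f\in\calF$ there is a $g\in\calF$ such that
\[
\min\{f(x+\beta v),\,f(x-\alpha v)\}\le g(x)\quad\text{for all }x\in\R^d,
\qquad\text{and}\qquad
\E g(G)\le\E f(G).
\]
\end{lemma}

\begin{proof}
If $v=0$, take $g=f$. Otherwise, define
\[
g(x)=\min_{-\alpha-1\,\le\, b\,\le\,\beta}\ \max\{f(x+bv),\,f(x+(b+1)v)\}.
\]
The maximum is nonnegative and jointly convex in $(x,b)$, so $g$ is nonnegative and convex. For each admissible $b$, the interval $[b,b+1]$ contains $-\alpha$ or $\beta$. A convex function on a segment is largest at an endpoint, so the first inequality follows.

For the second inequality, write $G=Z+Rv$ with $Z$ orthogonal to $v$. The scalar $R$ is a Gaussian of variance $4/\norm{v}_2^2\ge4$, independent of $Z$. Its density is therefore at most $1/\sqrt{8\pi}<1/5$. Fix a value $z$ of $Z$, and let $\varphi(r)=f(z+rv)$ and $\psi(r)=g(z+rv)$. It suffices to prove $\E\psi(R)\le\E\varphi(R)$. By the definition of $g$,
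\begin{equation}\label{eq:window}
\psi(r)\le\max\{\varphi(a),\varphi(a+1)\}\qquad\text{whenever } r-\alpha-1\le a\le r+\beta.
\end{equation}

Since $\varphi$ is convex, the difference $\varphi(a+1)-\varphi(a)$ is continuous and nondecreasing in $a$. If it is always positive, then $a=r-1$ in \eqref{eq:window} gives $\psi\le\varphi$. If it is always negative, then $a=r$ does the same. We may thus assume that $\varphi(m)=\varphi(m+1)$ for some $m$. The maximum in \eqref{eq:window} then equals $\varphi(a+1)$ for $a\ge m$, and $\varphi(a)$ for $a\le m$. Set
\[
J_1=[m,m+1],\qquad J_2=[m-\beta,\ m+1+\alpha],\qquad h=\varphi(m)-\min_{J_1}\varphi\ \ge 0.
\]
From its minimum on $J_1$ to either endpoint of $J_1$, the function $\varphi$ rises by $h$ over a distance of at most $1$. By convexity, its slope is at least $h$ to the right of $J_1$ and at most $-h$ to the left of $J_1$. We now apply \eqref{eq:window} in three ranges.
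\begin{itemize}
\item If $r>m+1+\alpha$, take $a=r-\alpha-1$. This gives $\psi(r)\le\varphi(r-\alpha)\le\varphi(r)-\alpha h$.
\item If $r<m-\beta$, take $a=r+\beta$. This gives $\psi(r)\le\varphi(r+\beta)\le\varphi(r)-\beta h$.
\item If $r\in J_2$, take $a=m$. This gives $\psi(r)\le\varphi(m)$, which is at most $\varphi(r)+h$ for $r\in J_1$ and at most $\varphi(r)$ for $r\notin J_1$.
\end{itemize}
The intervals $J_1$ and $J_2$ have lengths $1$ and $2$, and $\alpha,\beta\ge1/3$. Hence
\[
\E\psi(R)\le\E\varphi(R)+h\Pr[R\in J_1]-\frac h3\Pr[R\notin J_2]
\le\E\varphi(R)+\frac h5-\frac h3\cdot\frac35=\E\varphi(R).
\]
Averaging over $z$ gives $\E g(G)\le\E f(G)$, which also shows that $g\in\calF$.
\end{proof}

The greedy step depends on $f$. Minimax provides one randomized step that works for every $f$, and repeating this step gives an algorithm.

\begin{lemma}\label{lem:weighted}
For every $\alpha\in[1/3,2/3]$ there is a randomized online algorithm that gives each arriving vector $v_t\in\Ball$ a weight $w_t\in\{1-\alpha,-\alpha\}$ such that, for every fixed input sequence and every $t\ge0$, the sum $Y_t=\sum_{s\le t}w_sv_s$ is dominated.
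\end{lemma}

\begin{proof}
Write $\beta=1-\alpha$. Consider one step, starting from a dominated vector $Y$ with support $\Omega$, with a fixed vector $v\in\Ball$ arriving. A \emph{rule} is a point $p\in[0,1]^\Omega$. When $Y=y$, the rule chooses $w=\beta$ with probability $p_y$, and $w=-\alpha$ otherwise. For $f\in\calF$, let
\[
M(p,f)=\E\big[p_Y\,f(Y+\beta v)+(1-p_Y)\,f(Y-\alpha v)\big]-\E f(G).
\]
This is affine in $p$ and linear in $f$. The vector $Y+wv$ has finite support, so it is dominated exactly when $M(p,f)\le0$ for all $f\in\calF$.

Given one $f\in\calF$, let $p\in\{0,1\}^\Omega$ be the greedy rule, which always picks the smaller of the two values of $f$. With $g$ as in Lemma~\ref{lem:majorant},
\[
\E\min\{f(Y+\beta v),\,f(Y-\alpha v)\}\le\E g(Y)\le\E g(G)\le\E f(G),
\]
where the middle inequality holds because $Y$ is dominated. Thus $M(p,f)\le0$.

Given $f_1,\dots,f_q\in\calF$, form the matrix with entries $M(p,f_j)$, with rows indexed by $p\in\{0,1\}^\Omega$ and columns by $j$. Convex combinations of the $f_j$ lie in $\calF$, so the previous paragraph verifies the hypothesis of Proposition~\ref{prop:minimax}. We obtain a rule $p\in[0,1]^\Omega$ with $M(p,f_j)\le0$ for all $j$. In other words, the closed sets $\{p:M(p,f)\le0\}$, for $f\in\calF$, have the finite intersection property. As $[0,1]^\Omega$ is compact, some rule lies in all of them. For definiteness, take the one of least Euclidean norm. It depends only on $v$ and on the law of $Y$.

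The algorithm starts from $Y_0=0$. It stores the current sum together with the law of that sum, which is determined by the vectors seen so far. When $v_t$ arrives, it takes the rule for $v_t$ and the law of $Y_{t-1}$, and applies it to the actual value of $Y_{t-1}$. Since the input is fixed, $v_t$ is not random and the one-step argument applies. By induction, every $Y_t$ is dominated.
\end{proof}

\subsection{Online multicolor discrepancy}\label{sec:many}

By splitting the colors in half repeatedly, we keep each color close to its share of the total.

\begin{lemma}\label{lem:colors}
For every $n\ge1$ there is a randomized online algorithm with $n$ colors such that, for every fixed input sequence in $\Ball$, every $t\ge0$, and every $i\in[n]$, the deviation $D_i^t=L_i^t-\frac1n\sum_{s\le t}v_s$ satisfies
\[
\E\, e^{\langle\theta,D_i^t\rangle}\le e^{4(1-1/n)\norm{\theta}_2^2}\qquad\text{for all }\theta\in\R^d.
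\]
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=1$ the deviation is zero. For $n\ge2$, divide the colors into a first group of size $\lceil n/2\rceil$ and a second of size $\lfloor n/2\rfloor$. Run the algorithm of Lemma~\ref{lem:weighted} with $\alpha=\lceil n/2\rceil/n\in[1/2,2/3]$. Send the vectors of weight $1-\alpha$ to the first group, and the others to the second. Each group colors its vectors recursively, using independent randomness.

Suppose that the group containing $i$ has $k$ colors, and let $U$ be the sum of the vectors sent to it by time $t$. Then $U-\frac kn\sum_{s\le t}v_s=\pm Y_t$, with a plus sign for the first group and a minus sign for the second. Therefore
\[
D_i^t=\Big(L_i^t-\frac Uk\Big)\pm\frac{Y_t}{k}.
\]
Conditioning on $w_1,\dots,w_t$ fixes $Y_t$ and the input of the group, so the induction hypothesis applies to the term in parentheses. Applying \eqref{eq:mgf} to $Y_t$ afterwards gives
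\[
\E\, e^{\langle\theta,D_i^t\rangle}
\le e^{4(1-1/k)\norm{\theta}_2^2}\ \E\, e^{\langle\pm\theta/k,\,Y_t\rangle}
\le e^{(4-4/k+2/k^2)\norm{\theta}_2^2}.
\]
This is the required bound, because $n\ge k+1$ implies $\frac4k-\frac4n\ge\frac{4}{k(k+1)}\ge\frac2{k^2}$.
\end{proof}

A union bound now proves the theorem of \citet{halpern2025}. Two standard observations keep $n$ and $d$ out of it.

\begin{theorem}\label{thm:main}
For all positive integers $n$, $d$, and $T$ there is a randomized online algorithm with $n$ colors that has the following guarantee. For every sequence $v_1,\dots,v_T\in\Ball$ fixed by an oblivious adversary and every $\delta\in(0,1/2]$, with probability at least $1-\delta$,
\[
\max_{t\in[T]}\ \max_{i,j\in[n]}\ \norm{L_i^t-L_j^t}_\infty
\ \le\ 16\sqrt{\ln(T/\delta)}
\ \le\ 16\Big(\sqrt{\ln T}+\sqrt{\ln(1/\delta)}\Big).
\]
\end{theorem}

\begin{proof}
Let $\lambda=8\sqrt{\ln(T/\delta)}$, and note that $\lambda>1$. If $n>T$, give every vector a different color, so that the discrepancy never exceeds $2$. If $n\le T$, run the algorithm of Lemma~\ref{lem:colors}.

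Call a coordinate $\ell$ \emph{heavy} if $\sum_{t\le T}|v_{t,\ell}|>1$. In any other coordinate, two color sums always differ by at most $1$. By the Cauchy--Schwarz inequality, a heavy coordinate has $\sum_{t\le T}v_{t,\ell}^2>1/T$. Since $\sum_{t\le T}\norm{v_t}_2^2\le T$, at most $T^2$ coordinates are heavy.

Let $e_\ell$ be the $\ell$th standard basis vector. Markov's inequality and Lemma~\ref{lem:colors}, with $\theta=\pm(\lambda/8)e_\ell$, give
\[
\Pr\big[\,|\langle e_\ell,D_i^t\rangle|>\lambda\,\big]\le 2e^{\lambda^2/16-\lambda^2/8}=2(\delta/T)^4.
\]
There are at most $T^4$ triples $(t,i,\ell)$ with $\ell$ heavy. Except with probability $2\delta^4\le\delta$, all of them satisfy $|\langle e_\ell,D_i^t\rangle|\le\lambda$. Because $L_i^t-L_j^t=D_i^t-D_j^t$, the discrepancy is then at most $2\lambda$ at every step.
\end{proof}

For $n=2$, the lower bound of \citet{kulkarni2024} shows that the order $\sqrt{\log T}$ cannot be improved.

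\subsection{Online envy minimization}\label{sec:envy}

As in \citet{halpern2025}, the bound on envy follows by rescaling.

\begin{corollary}\label{cor:envy}
For $n$ additive agents and $T$ items with values in $[0,1]$ fixed by an oblivious adversary, there is a randomized online allocation algorithm with the following guarantee. For every $\delta\in(0,1/2]$, with probability at least $1-\delta$, the envy between any two agents is at most $16\sqrt{n\ln(T/\delta)}$ at all times.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $d=n$ to the vectors $v_t/\sqrt n$, which lie in the unit ball. The envy of $i$ toward $j$ is $\sqrt n$ times one coordinate of the difference between their rescaled sums.
\end{proof}

\begin{thebibliography}{13}

\bibitem[Aden-Ali(2026)]{adenali2026}
Ishaq Aden-Ali.
\newblock Optimal online discrepancy minimization in linear time.
\newblock arXiv:2607.04388, 2026.

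\bibitem[Alweiss et~al.(2021)Alweiss, Liu, and Sawhney]{alweiss2021}
Ryan Alweiss, Yang~P. Liu, and Mehtaab Sawhney.
\newblock Discrepancy minimization via a self-balancing walk.
\newblock In \emph{Proceedings of STOC}, pages 14--20, 2021.

\bibitem[Banaszczyk(1998)]{banaszczyk1998}
Wojciech Banaszczyk.
\newblock Balancing vectors and Gaussian measures of $n$-dimensional convex bodies.
\newblock \emph{Random Structures \& Algorithms}, 12(4):351--360, 1998.

\bibitem[Bansal et~al.(2021)Bansal, Jiang, Meka, Singla, and Sinha]{bansal2021}
Nikhil Bansal, Haotian Jiang, Raghu Meka, Sahil Singla, and Makrand Sinha.
\newblock Online discrepancy minimization for stochastic arrivals.
\newblock In \emph{Proceedings of SODA}, pages 2842--2861, 2021.

\bibitem[Dadush et~al.(2019)Dadush, Garg, Lovett, and Nikolov]{dadush2019}
Daniel Dadush, Shashwat Garg, Shachar Lovett, and Aleksandar Nikolov.
\newblock Towards a constructive version of Banaszczyk's vector balancing theorem.
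\newblock \emph{Theory of Computing}, 15:1--58, 2019.

\bibitem[Doerr and Srivastav(2003)]{doerr2003}
Benjamin Doerr and Anand Srivastav.
\newblock Multicolour discrepancies.
\newblock \emph{Combinatorics, Probability and Computing}, 12(4):365--399, 2003.

\bibitem[Ercan(2026)]{ercan2026}
Eren Ercan.
\newblock Vector balancing in convex order.
\newblock arXiv:2609.38228, 2026.

\bibitem[Halpern et~al.(2025)Halpern, Psomas, Verma, and Xie]{halpern2025}
Daniel Halpern, Alexandros Psomas, Paritosh Verma, and Daniel Xie.
\newblock Online envy minimization and multicolor discrepancy: Equivalences and separations.
\newblock arXiv preprint, February 2025.

\bibitem[Kulkarni et~al.(2024)Kulkarni, Reis, and Rothvoss]{kulkarni2024}
Janardhan Kulkarni, Victor Reis, and Thomas Rothvoss.
\newblock Optimal online discrepancy minimization.
\newblock In \emph{Proceedings of STOC}, pages 1832--1840, 2024.

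\bibitem[Liu et~al.(2022)Liu, Sah, and Sawhney]{liu2022}
Yang~P. Liu, Ashwin Sah, and Mehtaab Sawhney.
\newblock A Gaussian fixed point random walk.
\newblock In \emph{Proceedings of ITCS}, pages 101:1--101:10, 2022.

\bibitem[Russo and Wei(2026)]{russo2026}
Matteo Russo and Jiaye Wei.
\newblock The online Steinitz problem.
\newblock arXiv:2610.16715, 2026.

\bibitem[Spencer(1977)]{spencer1977}
Joel Spencer.
\newblock Balancing games.
\newblock \emph{Journal of Combinatorial Theory, Series B}, 23(1):68--74, 1977.

\bibitem[von Neumann(1928)]{vonneumann1928}
John von Neumann.
\newblock Zur Theorie der Gesellschaftsspiele.
\newblock \emph{Mathematische Annalen}, 100:295--320, 1928.

\end{thebibliography}

\end{document}
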